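# Sharp asymptotics for the number of blocks in a conditional Ewens-Pitman sampling model with a growing initial sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an initial sample of size $n$ from the Ewens-Pitman sampling model with parameters $(\alpha,\theta)$, consider the number of blocks in an additional sample of size $m$. Favaro and Feng proved a large deviation principle for this number when the initial sample is fixed, and left open the case in which $n$ grows with $m$. We obtain a saddle point formula for the conditional probability of $k$ blocks, with a relative error bound that is uniform in $\theta$, in $n$ and in the observed frequencies. The formula requires $\alpha$ to be bounded away from one, a tilting parameter to be bounded away from zero, and an explicit variance parameter to be large. If $\alpha$ and $k/m$ stay in a compact subset of $(0,1)$ and $\theta+n=O(m)$, these conditions hold for large $m$ and the relative error is $O(1/m)$.

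We deduce a large deviation principle with speed $m$ for every relative growth of $\theta$, $n$ and $m$, along sequences on which the rescaled sample size and frequencies converge. Here $\alpha\in[0,1)$ is fixed and the initial weight of new blocks is bounded away from zero. In this setting, for $\alpha\in(0,1)$, the rate function of Favaro and Feng is retained if and only if $\theta+n=o(m)$.

**Keywords:** Bayesian nonparametrics; Ewens-Pitman sampling model; exchangeable random partition; large deviations; saddle point approximation.

**AMS MSC 2020:** Primary 60F10, Secondary 60C05.

## 1 Introduction

The Ewens-Pitman sampling model is generated by a sequential rule due to Pitman [19]. Fix $\alpha\in[0,1)$, $\theta>-\alpha$ and a nonatomic probability measure $\nu$ on a Polish space of colors. The first color $X_1$ has law $\nu$. If $X_1,\dots,X_n$ display $j$ distinct colors $X_1^*,\dots,X_j^*$ with frequencies $\mathbf n=(n_1,\dots,n_j)$, then

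$$\mathbb P[X_{n+1}\in\cdot\mid X_1,\dots,X_n]=\frac{\theta+j\alpha}{\theta+n}\,\nu(\cdot)+\sum_{i=1}^j\frac{n_i-\alpha}{\theta+n}\,\delta_{X_i^*}(\cdot).\tag{1.1}$$

The case $\alpha=0$ is the model of Ewens [10]. Observations of the same color form a block, and $K_n$ denotes the number of blocks among the first $n$ observations. See Pitman [20] for background.

For $\alpha\in(0,1)$, Feng and Hoppe [14] proved a large deviation principle for $K_n/n$, with speed $n$ and rate function

$$I^\alpha(u)=\sup_\lambda\{\lambda u-\Lambda_\alpha(\lambda)\},\qquad \Lambda_\alpha(\lambda)=-\log\big(1-(1-e^{-\lambda})^{1/\alpha}\big)\mathbb 1_{\{\lambda>0\}}.\tag{1.2}$$

For $\alpha=0$ the scale and the speed are $\log n$, and the rate function is the Poisson one, $I_\theta(u)=u\log(u/\theta)-u+\theta$ for $u\ge0$. Bercu and Favaro [3] gave a short proof of (1.2) and a concentration inequality. Peng and Zhou [18] found the exact asymptotics of $\mathbb P[K_n=k]$ in the large and moderate deviation ranges, for fixed parameters. When $\theta$ grows with $n$, Feng [13] obtained large deviation principles for $\alpha=0$, and Contardi et al. [5] obtained a central limit theorem for $\theta$ proportional to $n$.

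In the conditional setting of Lijoi et al. [17] one observes $X_1,\dots,X_n$ and makes predictions about $X_{n+1},\dots,X_{n+m}$. The number of blocks in this additional sample is $T_m^{(n)}=R_m^{(n)}+K_m^{(n)}$, where $R_m^{(n)}$ counts old colors that reappear and $K_m^{(n)}$ counts new colors. Favaro and Feng [11, Theorem 3.4] showed that, given a fixed initial sample, $T_m^{(n)}$ obeys the same large deviation principles as $K_m$. For $K_m^{(n)}$, moderate deviations were obtained by Favaro et al. [12], and a central limit theorem with $\theta+n$ proportional to $m$ by Contardi et al. [6]. The proof in [11] discards the old blocks by means of the bound $R_m^{(n)}\le n$. Favaro and Feng pointed out that this may fail when $n$ grows with $m$, and they left that case open. We are not aware of a later treatment.

In this paper the initial sample and $\theta$ may depend arbitrarily on $m$, and we estimate the probabilities themselves rather than their logarithms. The main result, Theorem 3.3, gives the conditional probability of $\{T_m^{(n)}=k\}$ up to a factor $1+O(1/V)$, where $V$ is an explicit variance parameter that has to be large. The implied constant depends only on lower bounds for $1-\alpha$ and for a tilting parameter $s$, and $s\ge1$ throughout the upper tail. There are three consequences.

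- If $\alpha$ and $k/m$ stay in a compact subset of $(0,1)$ and $\theta+n=O(m)$, the relative error is $O(1/m)$, simultaneously for all initial samples (Corollary 3.4).
- Let $\alpha$ be fixed and $\theta+j\alpha$ be bounded away from zero. Every sequence of initial samples has a subsequence along which $T_m^{(n)}/m$ satisfies a large deviation principle with speed $m$ and an explicit rate function (Theorem 3.5). For $\alpha\in(0,1)$, the principle holds with rate function $I^\alpha$ if and only if $\theta+n=o(m)$ (Corollary 3.6).
- For fixed $\alpha\in(0,1)$, fixed $\theta$ and a fixed initial sample, we obtain exact asymptotics whenever $k/m^\alpha\to\infty$ and $m-k\to\infty$ (Corollary 3.7). The initial sample does not affect the rate function, but for $k$ proportional to $m$ it changes the probability by a factor of order $m^{j-n}$.

The proof starts from familiar ideas. We write the partition as a family of independent variables conditioned on a sum, as in Arratia and Tavaré [1], and we apply a double saddle point approximation, as in Barndorff-Nielsen and Cox [2]. The negative binomial description of the new blocks is related to the embedding in [14] and to the representation in Dolera and Favaro [8]. For urns with deterministic probabilities, uniform local limit theorems were proved by Hwang and Janson [16]. Logarithmic large deviations for other occupancy and urn schemes, in some cases with large initial configurations, are found in [4, 9, 15]. Two difficulties are specific to our problem: the old blocks may have sizes of all orders, and the tilted number of new blocks is not asymptotically Gaussian when $j+\theta/\alpha$ is bounded.

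Section 2 contains the representation by independent variables and the estimates for a single block. Section 3 contains the asymptotic results. Section 4 discusses their use and their limitations.

## 2 Preliminaries

We write $\mathbb P_{\mathbf n}$ for the conditional law given an initial sample with frequencies $\mathbf n=(n_1,\dots,n_j)$. The empty sample $n=j=0$ is allowed if $\theta>0$. Let $(x)_r$ denote the rising factorial, and put

$$N=\theta+n,\quad \beta=\theta+j\alpha,\quad \kappa=\beta/\alpha,\quad a_0=-\alpha,\quad a_i=n_i-\alpha\ \ (1\le i\le j),$$

with $\kappa=\infty$ if $\alpha=0$. Thus $N=\beta+\sum_{i\ge1}a_i$ and $j<\kappa+1$. Let $f(z)=1-(1-z)^\alpha$. On $\mathcal D=\{(s,z):s>0,\ 0<z<1,\ sf(z)<1\}$ define

$$F(s,z)=(1-sf(z))^{-\kappa}\prod_{i=1}^j\Big(1+s\big((1-z)^{-a_i}-1\big)\Big),\tag{2.1}$$

where the first factor means $(1-z)^{-s\theta}$ if $\alpha=0$. Throughout, $t=-\log(1-z)$ and $w=z/(1-z)$, so that $z\le t\le w$. For $a>-1$ let

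$$G_a(z)=\sum_{r\ge0}\frac{(a+1)_r}{(r+1)!}z^r=\int_0^1(1-xz)^{-a-1}dx.$$

Then $azG_a(z)=(1-z)^{-a}-1$.

Given $0<z<1$, $s>0$, $\ell>0$ and $\kappa\in(0,\infty]$, let $\mathbb Q$ be a probability under which the following variables are independent:

- $B_1,\dots,B_j$ are Bernoulli, with means $p_i=s(e^{a_it}-1)/(1+s(e^{a_it}-1))$;
- $K$ is negative binomial with shape $\kappa$ and mean $\ell$, and Poisson if $\kappa=\infty$;
- $Z_0,\dots,Z_j$ have moment generating functions $\psi_i(\mu)=G_{a_i}(ze^\mu)/G_{a_i}(z)$, and $Z_{0,1},Z_{0,2},\dots$ are copies of $Z_0$.

Unmarked expectations refer to $\mathbb Q$. Set

$$R=\sum_{i=1}^jB_i,\qquad T=R+K,\qquad D=\sum_{i=1}^jB_iZ_i+\sum_{r=1}^KZ_{0,r}.$$

Here $T$ counts blocks and $D$ counts repeated observations. Let $d_i$ and $v_i$ be the mean and the variance of $Z_i$. Put $b_i=p_i(1-p_i)$ for $i\ge1$, and $p_0=b_0=\ell$. Then $\mathbb ET=\sum_{i\ge0}p_i$ and $\mathbb ED=\sum_{i\ge0}p_id_i$. The covariance matrix $\Sigma$ of $(T,D)$ has quadratic form

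$$\Sigma(\xi,\eta)=\sum_{i=0}^j\big\{b_i(\xi+\eta d_i)^2+p_iv_i\eta^2\big\}+\frac{\ell^2}{\kappa}(\xi+\eta d_0)^2.\tag{2.2}$$

For $(s,z)\in\mathcal D$, we write $\mathbb Q_{s,z}$ for the choice $\kappa=\beta/\alpha$ and $\ell=\kappa sf(z)/(1-sf(z))$, with $\ell=s\theta t$ if $\alpha=0$.

**Proposition 2.1.** *For every $(s,z)\in\mathcal D$,*

$$\mathbb P_{\mathbf n}[T_m^{(n)}=k]=\frac{m!}{(N)_m}\,\frac{F(s,z)}{s^kz^m}\ \mathbb Q_{s,z}[T=k,\ D=m-k].\tag{2.3}$$

*If $0<k<m$, then $F(s,z)s^{-k}z^{-m}$ has a unique minimizer in $\mathcal D$, called the saddle point. At this point $\mathbb ET=k$ and $\mathbb ED=m-k$.*

*Proof.* Consider an allocation of the $m$ labelled draws that gives $r_i$ draws to the $i$-th old block and creates $l$ new blocks of sizes $y_1,\dots,y_l$. By (1.1) it has probability

$$\frac1{(N)_m}\prod_{i=1}^j(a_i)_{r_i}\prod_{r=1}^l(\beta+(r-1)\alpha)(1-\alpha)_{y_r-1}.$$

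Since $\sum_{y\ge1}(1-\alpha)_{y-1}z^y/y!=zG_{-\alpha}(z)$, summation over allocations shows that $(N)_m\mathbb P_{\mathbf n}[T_m^{(n)}=k]/m!$ is the coefficient of $s^kz^m$ in $F$. Comparing factors one by one gives $\mathbb E[x^Ty^{T+D}]=F(sx,zy)/F(s,z)$ under $\mathbb Q_{s,z}$. This proves (2.3).

The exponents occurring in $F$ are $(0,0)$ and all $(k',m')$ with $1\le k'\le m'$, and $(k,m)$ is interior to their convex hull. Hence $\log(Fs^{-k}z^{-m})$ is strictly convex and coercive in $(\log s,\log z)$. At a finite boundary point either $F$ is infinite, or $z=1$ and $\partial_zF$ is infinite. The minimum is therefore interior, and the gradient vanishes there. □

Note that $\det\Sigma$ is the Hessian determinant of $\log F$ in $(\log s,\log z)$. Also, $F(1,z)=(1-z)^{-N}$, so that $\mathbb E[T+D]=m$ at $(s,z)=(1,m/(N+m))$. Let $k_0$ be the value of $\mathbb ET$ at this point. The gradient of a strictly convex function is strictly monotone, so the saddle point satisfies $s\ge1$ whenever $k\ge k_0$.

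From now on $\varepsilon\in(0,1/2]$ is fixed. Unless otherwise stated, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on $\varepsilon$. For $|\eta|\le\pi$ put

$$\varrho(\eta)=\log\Big(1+\frac{\eta^2}{(1-z)^2}\Big).$$

In the next lemma the block index is dropped.

**Lemma 2.2.** *Let $a\ge-1+\varepsilon$ and $|\eta|\le\pi$.*

*i) The mean $d$ increases with $a$, $d\le(a+1)w$, and $v\ge cd/(1-z)$. If $a\ge\varepsilon$ then $d\ge caw$. If $a<0$ then $1+d\ge|a|(1-z)^{-1-a}$.*

*ii) If $a\le0$, then $1-|\psi(\mathrm i\eta)|\ge cd(1-z)\varrho(\eta)$.*

*iii) If $a\ge\varepsilon$ and $s\ge\varepsilon$, then $1-p\le e^{-at}/\varepsilon$ and*
$$1-p+p|\psi(\mathrm i\eta)|\le\exp\{-cpd(1-z)\varrho(\eta)\}.$$

*Proof.* Substituting $\omega=xz/(1-xz)$ in the integral for $G_a$ shows that $Z$ is a mixture of negative binomial laws:

$$\mathbb E[y^Z\mid\omega]=(1+\omega(1-y))^{-a-1},\qquad \omega\text{ has density proportional to }(1+\omega)^{a-1}\text{ on }(0,w).\tag{2.4}$$

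In particular $d=(a+1)\mathbb E\omega$, $v\ge(a+1)\mathbb E[\omega(1+\omega)]$, and

$$|\psi(\mathrm i\eta)|\le\mathbb E\big[(1+4\omega(1+\omega)\eta^2/\pi^2)^{-(a+1)/2}\big].\tag{2.5}$$

i) The law of $\omega$ increases stochastically with $a$, and $\omega\le w$. This gives the first two claims. A density on $(0,w)$ that equals $\omega^{\varepsilon-1}$ times a nondecreasing function gives mass at least $1-2^{-\varepsilon}$ to $(w/2,w)$. This applies to the size-biased law of $\omega$, whence $v\ge cd(1+w)=cd/(1-z)$. If $a\ge\varepsilon$ it applies to the law of $\omega$ itself, whence $d\ge caw$. Finally, $1+d=(1-z)^{-1-a}/G_a(z)$, and $G_a(z)\le1/|a|$ for $a<0$.

ii) By (2.5),

$$1-|\psi(\mathrm i\eta)|\ge c\,\mathbb E\min\{1,\omega(1+\omega)\eta^2\}\ge c\,\mathbb E\frac{\omega(1+\omega)\eta^2}{1+\omega^2\eta^2}.$$

If $w\le1$, this is at least $cd\eta^2$, while $\varrho(\eta)\le4\eta^2$. If $w>1$, let $M$ be the normalizing constant in (2.4). Since $(1+\omega)^a\ge(1+w)^a$, the last expectation is at least $(1+w)^a\log(1+w^2\eta^2)/(2M)$. The claim follows from $Md\le(1+w)^{a+1}$ and $\log(1+w^2\eta^2)\ge\varrho(\eta)/4$.

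iii) The first bound follows from $1+s(e^{at}-1)\ge\varepsilon e^{at}$. Put $X=az\varrho(\eta)$. By i), it suffices to prove the second bound with right-hand side $e^{-cpX}$. We use the inequality $\log(1+rx)\ge r\log(1+x)$ for $0\le r\le1$.

Since $\varrho\le3+2t$, we have $at\ge X/5$. Moreover, $|1-ze^{\mathrm i\eta}|^2\ge(1-z)^2+4z\eta^2/\pi^2$. Hence, for large $X$,

$$|\psi(\mathrm i\eta)|=\frac{|(1-ze^{\mathrm i\eta})^{-a}-1|}{e^{at}-1}\le2e^{-2X/\pi^2}+2e^{-at}\le4e^{-X/5}.$$

Thus there is $X_0=X_0(\varepsilon)$ such that $1-p+p|\psi|\le e^{-X/10}$ for $X\ge X_0$.

Now let $X\le X_0$. On the event $\{\omega>w/2\}$, which has probability at least $c$, the integrand in (2.5) is at most $e^{-X/(2\pi^2)}$. Therefore $1-|\psi|\ge cX$, and $1-p+p|\psi|\le e^{-cpX}$. □

## 3 Uniform asymptotics for the conditional number of blocks

The scales of $(T,D)$ under $\mathbb Q$ are described by

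$$U=\sum_{i=0}^jb_i,\qquad H=\frac{\mathbb ED}{1-z},\qquad A=(1-z)\,\mathbb ED,\qquad V=\min\{U,A\}.$$

For complex $\lambda,\mu$ let

$$q=U|\lambda|^2+H|\mu|^2,\qquad h=|\lambda|+\frac{|\mu|}{1-z},$$

so that $h^2\le2q/V$. Let $\Psi^{\rm old}(\lambda,\mu)$ and $\Psi^{\rm new}(\lambda,\mu)$ be the cumulant generating functions of the centered versions of $(R,\sum_iB_iZ_i)$ and $(K,\sum_{r\le K}Z_{0,r})$. We begin with two lemmas, in which $s,z,\ell,\kappa$ are free parameters subject to

$$\alpha\le1-\varepsilon,\qquad s\ge\varepsilon,\qquad \ell\le8\kappa.\tag{3.1}$$

**Lemma 3.1.** *Under (3.1), $\Psi^{\rm old}$ and $\Psi^{\rm new}$ are analytic for $h\le c$, and their homogeneous Taylor terms of degree $r\ge2$ have modulus at most $C^rqh^{r-2}$. Moreover, $\Sigma(\xi,\eta)\asymp U\xi^2+H\eta^2$ on $\mathbb R^2$.*

*Proof.* By Lemma 2.2, $d_0\le w$, and $(1-p_i)d_i\le\varepsilon^{-1}e^{-a_iz}(a_i+1)w\le C/(1-z)$ for $i\ge1$. Together with the Cauchy-Schwarz inequality, this gives

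$$\sum_{i\ge0}b_id_i^2\le CH,\qquad \sum_{i\ge0}b_id_i\le C\sqrt{UH}.\tag{3.2}$$

We next show that, for $h\le c$, either function $\Psi$ is analytic and satisfies

$$|\partial_\mu\Psi|\le C\,\mathbb ED.\tag{3.3}$$

Centering changes this derivative by at most $\mathbb ED$, so it may be ignored. Let $C_1=C_1(\varepsilon)$ be large.

Suppose first that $a_iz>C_1$. Put $L=-\log(1-ze^\mu)$. For $h\le c$ we have $|\partial_\mu L|\le4w$ and $|L-t|\le t/2$. Up to a constant factor, $1-p_i+p_ie^\lambda\psi_i(\mu)$ equals

$$e^{\lambda-\mu+a_iL}(1+E_i),\qquad E_i=(e^{\mu-\lambda}/s-1)e^{-a_iL}.$$

For $C_1$ large we have $|E_i|\le1/2$, $|\partial_\mu E_i|\le Ca_iw$ and $p_i\ge1/2$. The logarithm is therefore analytic, and its $\mu$-derivative is $O(a_iw)=O(p_id_i)$.

Suppose next that $a_iz\le C_1$, which includes $i=0$. For $0\le\mu\le(1-z)/4$ we have $\omega(e^\mu-1)\le z/2$, so (2.4) yields

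$$\mathbb E[Z_ie^{\mu Z_i}]\le2d_i(1-z/2)^{-a_i-2}\le Cd_i.$$

Hence, for complex $\mu$ with $h\le c$,

$$|\psi_i'(\mu)|\le Cd_i,\qquad |e^\lambda\psi_i(\mu)-1|\le Ch.\tag{3.4}$$

After decreasing $c$, the function $\log(1+p_i(e^\lambda\psi_i-1))$ is analytic for $i\ge1$, with $\mu$-derivative $O(p_id_i)$. The new blocks contribute $-\kappa\log(1-(\ell/\kappa)(e^\lambda\psi_0-1))$, or $\ell(e^\lambda\psi_0-1)$ if $\kappa=\infty$. Since $\ell\le8\kappa$, this too is analytic, with $\mu$-derivative $O(\ell d_0)$. This proves (3.3).

At $\mu=0$ and $|\lambda|\le c$, the centered Bernoulli and negative binomial formulas give $|\Psi(\lambda,0)|\le CU$ and $|\partial_\mu\Psi(\lambda,0)|\le C\sum_{i\ge0}b_id_i$. By Cauchy's inequalities, (3.2) and (3.3), the coefficient of $\lambda^{r-l}\mu^l$ in $\Psi$ is bounded by

$$C^rU\ \ (l=0),\qquad C^r\sqrt{UH}\ \ (l=1),\qquad C^rH(1-z)^{2-l}\ \ (l\ge2).$$

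Each of these monomials is at most $C^rqh^{r-2}$ in modulus, which proves the Taylor bound. The case $r=2$ gives the upper bound for $\Sigma$.

For the lower bound, (2.2) and Lemma 2.2 i) give $\Sigma(\xi,\eta)\ge\sum b_i(\xi+\eta d_i)^2+cH\eta^2$, while (3.2) gives $U\xi^2\le2\sum b_i(\xi+\eta d_i)^2+CH\eta^2$. □

**Lemma 3.2.** *Assume (3.1), and let $\Phi(\xi,\eta)$ be the characteristic function of $(T,D)$. If $V\ge C$, then the integral of $|\Phi|$ over $[-\pi,\pi]^2$ is at most $C/\sqrt{UH}$. For any $c_1>0$, the part of this integral on which $|\xi|+|\eta|/(1-z)>c_1$ is at most $Ce^{-cV}/\sqrt{UH}$, with constants that also depend on $c_1$.*

*Proof.* Let $x_i=1-\operatorname{Re}(e^{\mathrm i\xi}\psi_i(\mathrm i\eta))=\mathbb E[1-\cos(\xi+\eta Z_i)]$. The factor of $\Phi$ coming from the $i$-th old block has squared modulus at most $1-2b_ix_i$. The factor coming from the new blocks has modulus at most $(1+\ell x_0/\kappa)^{-\kappa}\le e^{-c\ell x_0}$. These bounds and Lemma 2.2 ii), iii) give

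$$|\Phi|\le\exp\Big\{-c\sum_{i\ge0}b_ix_i\Big\},\qquad |\Phi|\le e^{-cA\varrho(\eta)}.\tag{3.5}$$

Let $|\eta|\le1-z$. Then $A\varrho(\eta)\ge cH\eta^2$. Also $2x_i\ge1-\cos\xi-\eta^2\mathbb EZ_i^2$, and $\sum b_i\mathbb EZ_i^2\le CH$ by (3.2) and Lemma 3.1. Thus the two bounds in (3.5) are at most $e^{-cU\xi^2+CH\eta^2}$ and $e^{-cH\eta^2}$, respectively. A weighted geometric mean gives $|\Phi|\le e^{-cq}$, with $q=U\xi^2+H\eta^2$. Since $q\ge Vh^2/2$, both claims hold on this strip.

Let $|\eta|>1-z$. The number $\bar\psi=U^{-1}\sum b_i\psi_i(\mathrm i\eta)$ has modulus at most one, so

$$\sum b_ix_i=U\big(1-\operatorname{Re}(e^{\mathrm i\xi}\bar\psi)\big)\ge\frac U2\big(1-\cos(\xi+\arg\bar\psi)\big).$$

Take the geometric mean of the bounds in (3.5) and integrate first in $\xi$. For large $A$, the contribution of this region is at most

$$\frac{C(1-z)}{\sqrt U}\int_1^\infty(1+x^2)^{-cA}dx\le\frac{C\sqrt A\,e^{-cA}}{\sqrt{UH}},$$

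because $1-z=\sqrt{A/H}$. □

For the main result, define

$$\chi(\kappa)=\frac{\sqrt{2\pi}\,\kappa^{\kappa-1/2}e^{-\kappa}}{\Gamma(\kappa)},\qquad\chi(\infty)=1.$$

This factor corrects for the non-Gaussian fluctuations of $K$, and it allows us to dispense with the condition $\ell\le8\kappa$.

**Theorem 3.3.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$ with the following property. Let $\alpha\in[0,1-\varepsilon]$, $\theta>-\alpha$ and $0<k<m$, and let the initial sample be arbitrary. Let $(s,z)$ be the saddle point, and evaluate $\Sigma$ and*

$$V=\min\Big\{\ell+\sum_{i=1}^jp_i(1-p_i),\ (m-k)(1-z)\Big\}$$

*under $\mathbb Q_{s,z}$. If $s\ge\varepsilon$ and $V\ge C$, then*

$$\mathbb P_{\mathbf n}[T_m^{(n)}=k]=\frac{m!}{(\theta+n)_m}\,\frac{F(s,z)}{s^kz^m}\,\frac{\chi(\kappa)}{2\pi\sqrt{\det\Sigma}}\,(1+\vartheta),\qquad|\vartheta|\le\frac CV.\tag{3.6}$$

*Proof.* Let $\mathcal E=\{T=k,\ D=m-k\}$. By (2.3) we have to prove that

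$$\mathbb Q_{s,z}[\mathcal E]=\frac{\chi(\kappa)}{2\pi\sqrt{\det\Sigma}}\big(1+O(1/V)\big).\tag{3.7}$$

*Case 1: $\ell\le8\kappa$.* We use Fourier inversion at the mean of $(T,D)$. Let $\Theta=(\Psi^{\rm old}+\Psi^{\rm new})(\mathrm i\xi,\mathrm i\eta)$, and let $\Theta_2=-\Sigma(\xi,\eta)/2$ and $\Theta_3$ be its quadratic and cubic terms. By Lemma 3.1, for $h\le c_1$ with $c_1$ small,

$$\operatorname{Re}\Theta_2\le-cq,\qquad|\Theta_3|\le Cqh,\qquad|\Theta-\Theta_2-\Theta_3|\le Cqh^2,\qquad h^2\le Cq/V.\tag{3.8}$$

After decreasing $c_1$, these inequalities imply

$$\big|e^\Theta-e^{\Theta_2}(1+\Theta_3)\big|\le\frac CV(q^2+q^3)e^{-cq}.\tag{3.9}$$

The function $e^{\Theta_2}\Theta_3$ is odd, so its integral over $\{h\le c_1\}$ vanishes. Outside this region, the inversion integral and the integral of $e^{\Theta_2}$ are both $O(e^{-cV}/\sqrt{UH})$, the former by Lemma 3.2. Since $\det\Sigma\asymp UH$, we obtain (3.7) without the factor $\chi(\kappa)$. Finally, $U\le(\kappa+1)/4+8\kappa$, so $\kappa\ge cV$, and $\chi(\kappa)=1+O(1/V)$ by Stirling's formula.

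*Case 2: $\ell>8\kappa$.* Here $j<\ell/8+1$ and $\ell\le U\le\ell+j/4$. As $V$ is large, we may assume $\ell\ge8$. Put $g=\kappa+\ell$ and $b=\operatorname{Var}R=U-\ell$. Then

$$g\asymp U,\qquad j\le g/4,\qquad b\le g/16.$$

Let $\mathbb Q^0$ be obtained from $\mathbb Q_{s,z}$ by making $K$ Poisson with the same mean $\ell$, and let $\Sigma_0$ be the corresponding covariance matrix. The quantities $U,H,V$ are unchanged, and $\mathbb Q^0$ satisfies (3.1).

The negative binomial law is a gamma mixture of Poisson laws. Writing the Poisson mean as $\ell e^y$, we find

$$\frac{\mathbb Q_{s,z}[K=l]}{\mathbb Q^0[K=l]}=\frac{\kappa^\kappa e^{-\kappa}}{\Gamma(\kappa)}\int_{\mathbb R}e^{-g(e^y-1-y)+y(l-\ell)}dy.$$

On $\mathcal E$ we have $K-\ell=-(R-\mathbb ER)$, because $\mathbb ET=k$. Consequently

$$\mathbb Q_{s,z}[\mathcal E]=\frac{\kappa^\kappa e^{-\kappa}}{\Gamma(\kappa)}\,\mathcal J,\qquad\mathcal J=\int_{\mathbb R}e^{-g(e^y-1-y)}\,\mathbb E^0\big[e^{-y(R-\mathbb ER)}\mathbb 1_{\mathcal E}\big]dy.\tag{3.10}$$

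For $|y|>1$ we have $e^y-1-y\ge|y|/3$. The expectation in (3.10) is at most $e^{j|y|}\mathbb Q^0[\mathcal E]\le Ce^{g|y|/4}/\sqrt{UH}$, by Lemma 3.2. This range therefore contributes $O(e^{-cV}/\sqrt{gUH})$ to $\mathcal J$.

For $|y|\le1$ we write the expectation by Fourier inversion, which gives an integral in $(y,\xi,\eta)$. Here $e^y-1-y\ge y^2/3$, and $\mathbb Ee^{-y(R-\mathbb ER)}\le e^{jy^2/8}$ by Hoeffding's lemma. The integrand thus has modulus at most $e^{-gy^2/4}|\Phi^y(\xi,\eta)|$, where $\Phi^y$ is the characteristic function of $(T,D)$ under $\mathbb Q^0$ with $s$ replaced by $se^{-y}$ in $p_1,\dots,p_j$. This replacement changes $U,H,V$ by bounded factors, and Lemma 3.2 applies with $\varepsilon/e$ in place of $\varepsilon$. Now redefine

$$q=gy^2+U\xi^2+H\eta^2,\qquad h=|y|+|\xi|+\frac{|\eta|}{1-z}.$$

It follows that the region $\{|y|\le1,\ h>c_1\}$ also contributes $O(e^{-cV}/\sqrt{gUH})$.

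On $\{h\le c_1\}$ the integrand is $(2\pi)^{-2}e^\Theta$, where now

$$\Theta=-g(e^y-1-y)+\Psi^{\rm old}(-y+\mathrm i\xi,\mathrm i\eta)+\Psi^{\rm new}(\mathrm i\xi,\mathrm i\eta)$$

and $\Psi^{\rm new}$ is computed under $\mathbb Q^0$. With $\mathbf b=\sum_{i\ge1}b_i(1,d_i)^\top$, the quadratic term is

$$\Theta_2=-\tfrac12(g-b)y^2-\mathrm iy\,(\xi,\eta)\,\mathbf b-\tfrac12\Sigma_0(\xi,\eta).$$

By Lemma 3.1, the inequalities (3.8), and hence (3.9), hold with the new $q$ and $h$. The cubic term again integrates to zero, by the symmetry $(y,\xi,\eta)\mapsto-(y,\xi,\eta)$. Put $b_*=\mathbf b^\top\Sigma_0^{-1}\mathbf b$. Since $\mathbf b$ is the covariance of $(T,D)$ with $R$, we have $0\le b_*\le b$. Integrating $e^{\Theta_2}$ first in $(\xi,\eta)$ and then in $y$ gives a main term of order $(gUH)^{-1/2}$, namely

$$\mathcal J=\frac1{2\pi\sqrt{\det\Sigma_0}}\sqrt{\frac{2\pi}{g-b+b_*}}\ \big(1+O(1/V)\big).\tag{3.11}$$

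It remains to identify the determinant. Let $\mathbf l=\ell(1,d_0)^\top$. By (2.2), $\Sigma=\Sigma_0+\mathbf l\,\mathbf l^\top/\kappa$ and $\mathbf l=\Sigma_0(1,0)^\top-\mathbf b$. Hence $\mathbf l^\top\Sigma_0^{-1}\mathbf l=U-2b+b_*=\ell-b+b_*$, and

$$\det\Sigma=\frac{g-b+b_*}{\kappa}\det\Sigma_0.$$

Together with (3.10) and (3.11), this is (3.7). □

The next result gives simple conditions under which the hypotheses on $s$ and $V$ hold.

**Corollary 3.4.** *Let $\alpha\le1-\varepsilon$ and $2\le k\le(1-\varepsilon)m$, and let $(s,z)$ be the saddle point.*

*i) If $k\ge\varepsilon m$ and $\varepsilon\le s\le1/\varepsilon$, then $1-z\ge c$ and $V\ge cm$, with no restriction on $\theta$ or $n$.*

*ii) If $\alpha\ge\varepsilon$, $N\le m/\varepsilon$ and $k\ge\varepsilon m$, then $c\le s\le C$. Hence, for $m\ge C$, (3.6) holds with $|\vartheta|\le C/m$ for every initial sample.*

*iii) If $\alpha\ge\varepsilon$, $N\le m/\varepsilon$ and $s\ge\varepsilon$, then $V\ge c\min\{k,n\}$. The condition on $s$ holds for all $k\ge k_0$.*

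*Proof.* i) Lemma 2.2 i) gives $m=\sum_{i\ge0}p_i(1+d_i)\ge k(1-\varepsilon)(1-z)^{-\varepsilon}$. Thus $1-z\ge c$ and $A\ge cm$, whatever the value of $s$. Old blocks with $a_it>C_2$ have $d_i\ge cC_2$, so their $p_i$ add up to at most $m/(cC_2)$. This is at most $k/2$ for a large constant $C_2$. The other old blocks have $1-p_i\ge(1+e^{C_2}/\varepsilon)^{-1}$. Hence $U\ge ck$.

ii) Since $m-k=\sum p_id_i\le w(N+k)$, we have $z\ge c$, and so $s<1/f(z)\le1/(\alpha z)\le C$. As above, $t\le C$. For a large constant $C_3$, at most $N/C_3\le k/2$ old blocks have $a_i>C_3$. The others number at most $N/\varepsilon$ and have $p_i\le se^{C_3t}$. If $s\le1/2$, then also $\ell\le2s\kappa\alpha t\le2sNt$, and therefore $k/2\le Csm$. Thus $s\ge c$, and part i) applies with a smaller $\varepsilon$.

iii) As in ii), $z\ge c$, so $\ell\ge\kappa sf(z)\ge c\kappa$. Then $k\le j+\ell\le1+C\ell$, which gives $U\ge ck$. Furthermore,

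$$m\ge\sum_{i\ge1}p_i(1+d_i)=\sum_{i\ge1}\frac{a_iw\,se^{a_it}}{1+s(e^{a_it}-1)}\ge\varepsilon^2nw,$$

which gives $A\ge\varepsilon m(1-z)\ge cn$. □

We turn to large deviations when $\theta$ and the initial sample depend on $m$. The relevant summaries of the data are

$$\sigma_m=\frac m{N+m},\qquad\gamma_m=\frac1N\Big(\beta\,\delta_{-\alpha\sigma_m}+\sum_{i=1}^ja_i\,\delta_{a_i\sigma_m}\Big).$$

Here $\gamma_m$ is a probability measure on the compact space $[-1,\infty]$, so $(\sigma_m,\gamma_m)$ always has convergent subsequences. Define

$$\tau_\sigma(x)=-\frac{\log(1-\sigma x)}\sigma,\qquad\phi(s,\tau,y)=\frac{\log(1+s(e^{y\tau}-1))}y,$$

$$W_{\sigma,\gamma}(s,x)=(1-\sigma)\int\phi(s,\tau_\sigma(x),y)\,\gamma(dy)-\log x+\frac{1-\sigma}\sigma\log(1-\sigma).$$

These expressions are extended by continuity. Thus $\tau_0(x)=x$, $\phi(s,\tau,0)=s\tau$ and $\phi(s,\tau,\infty)=\tau$, and the last term of $W$ equals $-1$ at $\sigma=0$ and $0$ at $\sigma=1$. Call $x>0$ *admissible* for $(\sigma,s)$ if $\sigma x<1$ and $sf(\sigma x)<1$.

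**Theorem 3.5.** *Fix $\alpha\in[0,1)$. Let $\theta$ and the initial sample depend on $m$, with $\inf_m(\theta+j\alpha)>0$. Suppose that $\sigma_m\to\sigma\in[0,1]$ and $\gamma_m\to\gamma$ weakly, as $m\to\infty$ along some sequence. Then, along this sequence, $T_m^{(n)}/m$ satisfies under $\mathbb P_{\mathbf n}$ a large deviation principle with speed $m$ and good convex rate function*

$$I_{\sigma,\gamma}(u)=\sup_\lambda\{\lambda u-\Lambda(\lambda)\},\qquad\Lambda(\lambda)=\inf\big\{W_{\sigma,\gamma}(e^\lambda,x):x\text{ admissible for }(\sigma,e^\lambda)\big\}.$$

*Proof.* Write $I=I_{\sigma,\gamma}$, $W=W_{\sigma,\gamma}$ and $W_m=W_{\sigma_m,\gamma_m}$. Consider the convex functions

$$\Lambda_m(\lambda)=\frac1m\inf_z\log\Big(\frac{m!}{(N)_m}\frac{F(e^\lambda,z)}{z^m}\Big).$$

We first prove that $\Lambda_m\to\Lambda$ pointwise. The difference between $\log(N)_m$ and $\int_0^m\log(N+x)dx$ is at most $\log(1+m/N)$, which is $O(\log m)$ because $N\ge\beta$. Substituting $s=e^\lambda$ and $z=\sigma_mx$ in (2.1), we obtain

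$$\Lambda_m(\lambda)=\inf_xW_m(s,x)+o(1),$$

where $x$ ranges over the values admissible for $(\sigma_m,s)$.

Let $x$ be admissible for $(\sigma,s)$. Then $\phi$ is jointly continuous for $\tau$ near $\tau_\sigma(x)$ and $y$ in a compact neighborhood of $[-\alpha\sigma,\infty]$. Hence $W_m(s,x)\to W(s,x)$, and $\limsup\Lambda_m\le\Lambda$.

For $y\ge-\sigma_m$ we have

$$\partial_\tau\phi=\Big(1+\frac{1-s}se^{-y\tau}\Big)^{-1}\ge\min\{s,1\}e^{-\sigma_m\tau}.$$

Integration gives $W_m(s,x)\ge(1-\sigma_m)\min\{s,1\}x-\log x-1$. Since also $x<1/\sigma_m$, approximate minimizers $x_m$ of $W_m(s,\cdot)$ stay in a compact subset of $(0,\infty)$. Suppose that $x_m\to x_*$ along a subsequence. Every $x<x_*$ is admissible for $(\sigma,s)$, and the monotonicity of $\phi$ in $\tau$ gives, for large $m$,

$$W_m(s,x_m)\ge W_m(s,x)+\log(x/x_m).$$

Letting $m\to\infty$ and then $x\uparrow x_*$ shows that $\Lambda$ is finite and that $\liminf\Lambda_m\ge\Lambda$.

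Each $\Lambda_m$ is nondecreasing. Also $\Lambda_m(\lambda)-\lambda$ is nonincreasing, because $F(rs,z/r)\le F(s,z)$ for $r\ge1$. Thus $I=\infty$ outside $[0,1]$. Letting $x\uparrow1$ gives $\Lambda(0)\le0$, so $I\ge0$. By (2.3), $\mathbb E_{\mathbf n}[\exp(\lambda T_m^{(n)})]\le e^{m\Lambda_m(\lambda)}$. The large deviation upper bound now follows from the exponential Chebyshev inequality; see [7, Theorem 4.5.3].

If $\{I<\infty\}$ is a single point, the upper bound implies convergence in probability to that point, and the lower bound follows. Otherwise, by convexity, it suffices to prove the lower bound at interior points $u$ of $\{I<\infty\}$.

At such a point $\Lambda(\lambda)-\lambda u\to\infty$ as $|\lambda|\to\infty$. Let $k=\lfloor um\rfloor$. The convex functions $\Lambda_m(\lambda)-\lambda k/m$ converge locally uniformly to $\Lambda(\lambda)-\lambda u$. Their minimizers are therefore bounded, and their minima converge to $-I(u)$. The minimizer is $\log s$, where $(s,z)$ is the saddle point, so Corollary 3.4 i) and Theorem 3.3 apply.

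Since $\kappa\ge\beta$ is bounded away from zero, so is $\chi(\kappa)$. Moreover, $\Sigma=\Sigma_0+\mathbf l\,\mathbf l^\top/\kappa$, where $|\mathbf l|\le m$ and the entries of $\Sigma_0$ are $O(m)$ by Lemma 3.1. Hence $\det\Sigma=O(m^4)$, and (3.6) gives

$$\liminf\frac1m\log\mathbb P_{\mathbf n}[T_m^{(n)}=k]\ge-I(u).\qquad\square$$

Two special cases are worth recording for $\alpha\in(0,1)$. If $\sigma=1$, then $W=-\log x$ and $\Lambda=\Lambda_\alpha$, so that

$$I_{1,\gamma}(u)=I^\alpha(u)=\sup_{0<z<1}\{\log z-u\log f(z)\},\qquad u\ge0.\tag{3.12}$$

If $0<\sigma<1$ and $\gamma=\delta_\infty$, then $W$ does not depend on $s$. With $\rho=(1-\sigma)/\sigma=\lim N/m$, we get

$$I_{\sigma,\delta_\infty}(u)=\sup_{0<z<1}\Big\{\log\frac z\sigma+\rho\log\frac{1-z}{1-\sigma}-u\log f(z)\Big\},\qquad u\ge0.\tag{3.13}$$

These formulas determine the range of validity of the principle in [11].

**Corollary 3.6.** *Fix $\alpha\in(0,1)$, and let $\theta$ and the initial sample depend on $m$, with $\inf_m(\theta+j\alpha)>0$. Then $T_m^{(n)}/m$ satisfies under $\mathbb P_{\mathbf n}$ a large deviation principle with speed $m$ and rate function $I^\alpha$ if and only if $\theta+n=o(m)$.*

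*Proof.* If $N=o(m)$, every subsequence has a further subsequence along which the principle holds with rate function (3.12). This proves sufficiency.

Otherwise, take a subsequence along which $(\sigma_m,\gamma_m)\to(\sigma,\gamma)$ with $\sigma<1$. By uniqueness of rate functions, it suffices to show that $I_{\sigma,\gamma}\ne I^\alpha$. Note that $I^\alpha(0)=0$ and $I^\alpha(1)=-\log\alpha$.

For finite $y$, the function $\phi$ is strictly increasing in $s$. If $\gamma\ne\delta_\infty$, it follows that $\Lambda(\lambda)\le W(e^\lambda,1)<W(1,1)=0$ for $\lambda<0$, and hence $I_{\sigma,\gamma}(0)>0$. If $\gamma=\delta_\infty$ and $\sigma=0$, then $\Lambda\equiv0$ and $I_{\sigma,\gamma}(1)=\infty$. If $\gamma=\delta_\infty$ and $\sigma>0$, letting $z\to0$ in (3.13) gives

$$I_{\sigma,\gamma}(1)\ge-\log\alpha-\log\sigma-\rho\log(1-\sigma)>-\log\alpha.\qquad\square$$

We conclude with the original setting of a fixed initial sample. For $\alpha,u\in(0,1)$, let $z_u$ be the maximizer in (3.12), which is the unique solution of $zf'(z)/f(z)=1/u$. Let $v(z)=(z\partial_z)^2\log f(z)$.

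**Corollary 3.7.** *Fix $\alpha\in(0,1)$, $\theta>-\alpha$ and the initial sample. Put $u=k/m$ and $A_*=\min\{m-k,\ (k/m^\alpha)^{1/(1-\alpha)}\}$. As $A_*\to\infty$,*

$$\mathbb P_{\mathbf n}[T_m^{(n)}=k]=\frac{\Gamma(N)}{\Gamma(\kappa)}\,\frac{m^{\kappa-N-1/2}\,u^{\kappa-3/2}}{\sqrt{2\pi v(z_u)}}\prod_{i=1}^j\frac{(1-z_u)^{\alpha-n_i}-(1-z_u)^\alpha}{f(z_u)}\ e^{-mI^\alpha(u)}\Big(1+O\Big(\frac1{A_*}\Big)\Big),$$

*where the implied constant depends on $\alpha$, $\theta$ and the initial sample.*

*Proof.* Constants may now depend on the fixed data. Note that $A_*\le k$. At the saddle point $\ell=k+O(1)$ and $sf(z)=\ell/(\kappa+\ell)$. Hence $s\ge1/2$ and $U\ge k/2$ for large $k$.

If $z\le1/2$, then $A\ge(m-k)/2$. If $z>1/2$, then $d_0\ge c$, so $m-k\ge\ell d_0\ge ck$ and hence $m-k\ge cm$. In addition, $m\ge\ell(1+d_0)\ge\alpha\ell(1-z)^{\alpha-1}$, so $1-z\ge cu^{1/(1-\alpha)}$. In both cases $V\ge cA_*$, and Theorem 3.3 applies.

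Let $J(y)=k\log f(e^y)-my$. This convex function attains its minimum $-mI^\alpha(u)$ at $\log z_u$. The saddle point equations give

$$J'(\log z)=kd_0-(m-k)=(k-\ell)d_0-\sum_{i\ge1}p_id_i=O(w).$$

In particular $kd_0\asymp m-k$. By Lemma 2.2 i), (3.4) and Cauchy's inequalities, $J''(\log z)=kv_0\asymp H$, and $|J'''|\le CH/(1-z)$ within distance $c(1-z)$ of $\log z$. Consequently

$$|\log z_u-\log z|\le\frac{C(1-z)}A,\qquad J(\log z)=-mI^\alpha(u)+O(1/A),\qquad v_0=v(z_u)(1+O(1/A)).$$

Write $\simeq$ for equality up to a factor $1+O(1/A_*)$. Then

$$\frac{(1-sf(z))^{-\kappa}}{s^kz^m}=\Big(1+\frac\ell\kappa\Big)^\kappa\Big(1+\frac\kappa\ell\Big)^ke^{J(\log z)}\simeq\Big(\frac{ek}\kappa\Big)^\kappa e^{-mI^\alpha(u)}.$$

The logarithmic derivatives of $f(z)$ and $e^{a_it}-1$ with respect to $\log z$ are $O(1/(1-z))$, and $s\simeq1/f(z)$. Hence the product in (2.1) is $\simeq$ the product in the statement.

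In the coordinates $(T,D-d_0T)$, the new blocks have covariance matrix $\operatorname{diag}(\ell+\ell^2/\kappa,\ \ell v_0)$. By (2.4), the covariance matrix of the old blocks has diagonal entries $O(1)$ and $O((1-z)^{-2})=O(H/A)$. Therefore $\det\Sigma\simeq k^3v(z_u)/\kappa$. Finally, $m!/(N)_m\simeq\Gamma(N)m^{1-N}$. Substituting these estimates in (3.6) gives the result. □

For $n=0$ the leading term agrees with Peng and Zhou [18, Theorem 3.1]. In general the exponent of $m$ is $\theta(1-\alpha)/\alpha-1/2-(n-j)$. Thus, for fixed $u$, each repeated observation in the initial sample costs one power of $m$, and the individual frequencies enter the constant.

## 4 Discussion

In species sampling problems, $\mathbb P_{\mathbf n}[T_m^{(n)}\in\cdot]$ is the posterior law of the number of species in a future sample. Its exact expression in [11] is an alternating sum over subsets of the observed species. Formula (3.6) requires only a convex minimization in two variables. Under the assumptions of Corollary 3.4 iii), and for large $k$ and $n$, its relative error is $O(1/k+1/n)$ on the whole range $k_0\le k\le(1-\varepsilon)m$.

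Suppose that $\alpha\in(0,1)$ and $\theta$ are fixed, that $n/m\to\rho\in(0,\infty)$, and that the initial sample is itself generated by (1.1). Then $j=o(n)$ almost surely, so $\gamma=\delta_\infty$ and the rate function is (3.13) with $\sigma=1/(1+\rho)$. Choosing $z=\sigma$ there gives

$$I_{\sigma,\delta_\infty}(u)\ge-u\log\Big(1-\Big(\frac\rho{1+\rho}\Big)^\alpha\Big).$$

This rate function has positive slope at the origin, whereas $I^\alpha$ has slope zero. If instead $j$ is of order $n$, the frequencies of the rare species enter the rate function through $\gamma$.

Theorem 3.3 does not cover $\alpha\to1$, lower deviations so extreme that $s\to0$, or ranges in which $V$ stays bounded. For a fixed initial sample and fixed parameters, the last restriction excludes the scale $m^\alpha$ when $\alpha>0$, and the scale $\log m$ when $\alpha=0$. In particular, we have strengthened the principle with speed $m$ in [11, Theorem 3.4], but not its counterpart with speed $\log m$. The conjecture in [11] on general Gibbs-type models is not addressed here.
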